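# THE CONSTANT RANK CONDITION AND LIPSCHITZ STABILITY OF DEGENERATE LOWER LEVEL PROGRAMS OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local minimizers of parametric programs with $C^2$ data, equality constraints and a symmetric cone constraint. This covers nonlinear, second order cone and semidefinite programs. Neither nondegeneracy nor uniqueness of the multiplier is assumed. We prove that the minimizer is Lipschitz stable, jointly in the parameter and in tilt and right-hand side perturbations, if and only if three conditions hold: Robinson's constraint qualification, the strong second order condition at every multiplier, and constant rank of the constraint derivative on certain staircase subspaces. The Aubin property of the stationary point mapping is equivalent to them. For a single real semidefinite constraint satisfying Robinson's qualification, such stability holds for all objectives with the strong second order condition exactly when the constraint is nondegenerate or its derivative has locally rank one. We also obtain optimality conditions for bilevel programs whose lower level problem is solved by a Lipschitz stable minimizer.

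*2020 Mathematics Subject Classification.* 90C31, 90C22, 90C30, 49J53.

*Key words and phrases.* Bilevel programming, Lipschitz stability, constant rank, semidefinite programming, Aubin property.

## 1. INTRODUCTION

Consider the optimistic bilevel program
$$\min F(x,y)\ \text{ s.t. }\ x\in X,\ y\in\Psi(x),\tag{1.1}$$
where $X\subseteq\mathbb R^n$ is closed and $\Psi(x)\subseteq\mathbb R^m$ is the solution set of the *lower level* problem
$$\min_y f(x,y)\ \text{ s.t. }\ -g(x,y)\in\mathcal K .\tag{1.2}$$
Here $\mathcal K=\mathbb V_+\times\{0\}\subseteq\mathbb E:=\mathbb V\times\mathbb R^q$, and $\mathbb V_+$ is a symmetric cone in a Euclidean space $\mathbb V$. Any product of half-lines, second order cones and semidefinite cones is allowed. Throughout, $f$ and $g$ are twice continuously differentiable and $\bar y$ is a local minimizer of (1.2) for $x=\bar x$.

In their study of the optimal value reformulation of (1.1), Dempe and Zemkoho [1, Section 5] treat lower level solutions that are strongly stable in the sense of Kojima [2]. The Mangasarian-Fromovitz constraint qualification (MFCQ) and the strong second order condition make the solution function continuous, but not necessarily Lipschitz continuous [3]. They therefore add Janin's constant rank constraint qualification (CRCQ) [4], under which Lipschitz continuity was proved by Liu [5] and by Ralph and Dempe [6]. They remark that this assumption seems essential. Two questions arise. Does Lipschitz continuity force a rank condition? And what is that condition when the cone is not polyhedral?

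Necessity can only be expected if enough perturbations are present, since the data of (1.2) might not depend on $x$ at all. As is customary, we add the canonical perturbations. For $p=(x,u,v)$ near $\bar p:=(\bar x,0,0)$, consider
$$P(p):\qquad \min_y f(x,y)-\langle v,y\rangle\ \text{ s.t. }\ u-g(x,y)\in\mathcal K .$$
Let $\Sigma(p)$ be its set of *stationary points*, that is, of feasible points having a Lagrange multiplier. We call $\bar y$ *Lipschitz stable* if there are a closed ball around $\bar y$ and a Lipschitz function $Y$, defined near $\bar p$ with $Y(\bar p)=\bar y$, such that $Y(p)$ is the only stationary point of $P(p)$ in the ball and the only minimizer of $P(p)$ over it.

The theory is complete when the multiplier is required to be unique and Lipschitz as well. This is Robinson's strong regularity [8]. At a minimizer it amounts to nondegeneracy plus the strong second order condition; see [9] for nonlinear, [10] for second order cone and [11] for semidefinite programs. It is also equivalent to the Aubin property of the Karush-Kuhn-Tucker (KKT) mapping [9, 12, 13].

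Less is known about the primal solution alone, which is what enters (1.1). The full stability of Levy, Poliquin and Rockafellar [7] has been characterized in terms of the data when nondegeneracy is assumed [14], and for nonlinear programs when MFCQ and CRCQ are assumed [15]. Without such assumptions there are criteria in terms of coderivatives [7], strict graphical derivatives [16] and, recently, graphical derivatives of the solution mapping [17]. The closest work is that of Klatte and Kummer [16]. They compute the relevant derivative for nonlinear programs under MFCQ, and show that no fixed number of derivatives of the data at the solution decides stability. For second order and semidefinite cones, Andreani et al. [18] introduced a constant rank condition on faces in order to derive optimality conditions. To our knowledge, no necessary and sufficient condition on the data has been available for degenerate semidefinite programs.

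Theorem 3.2 gives such a condition for every symmetric cone. The rank has to be constant on a family of *staircase subspaces*, which contains more than the spans of faces. It also has to remain constant when these subspaces are rotated. For inequality constraints we obtain a sharpened form of the theorem of [5, 6] together with its converse.

For one real semidefinite constraint the condition is very rigid. By Theorem 5.3, under Robinson's qualification the only assumptions on such a constraint that can take the place of CRCQ are nondegeneracy and a trivial rank one case. In particular, linearity is not enough, in contrast with polyhedral constraints [19].

Section 2 collects notation and basic facts. The main theorem is stated in Section 3, where necessity is proved. Sufficiency and the Aubin property are treated in Section 4, and semidefinite constraints in Section 5. Section 6 returns to problem (1.1).

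## 2. PRELIMINARIES

We write $A^*$ for the adjoint of a linear map and $P_S$ for the orthogonal projection onto a subspace $S$.

The cone $\mathbb V_+$ is the self-dual cone of squares of a Euclidean Jordan algebra $\mathbb V$, with rank $r$, unit $\mathbf 1$ and the trace inner product. We use the following facts from [22, Chapters III and IV]. Every $z\in\mathbb V$ can be written as $z=\sum_i z_ic_i$, with real eigenvalues $z_i$ and a Jordan *frame* $c=(c_1,\dots,c_r)$. The frames form a compact set. Each frame gives an orthogonal decomposition
$$\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}(c),$$
whose projections depend continuously on $c$. Multiplication by $\sum_i z_ic_i$ acts on $\mathbb V_{ij}(c)$ as the scalar $(z_i+z_j)/2$. We denote the components of $\zeta\in\mathbb V$ by $\zeta_{ij}$.

For the space $\mathbb S^r$ of real symmetric matrices, $c_i=e_ie_i^\top$ with an orthonormal basis $(e_i)$, and $\mathbb V_{ij}$ is spanned by $e_ie_j^\top+e_je_i^\top$. For inequality constraints, $\mathbb V=\mathbb R^r$, the $\mathbb V_{ii}$ are the coordinate axes and the other $\mathbb V_{ij}$ vanish. Frames and eigenvalues of an element of $\mathbb E$ always refer to its component in $\mathbb V$.

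Let $L(x,y,\lambda):=f(x,y)+\langle\lambda,g(x,y)\rangle$ and $\mathcal K^*:=\mathbb V_+\times\mathbb R^q$. The KKT system of $P(p)$ is
$$\nabla_yL(x,y,\lambda)=v,\qquad s=u-g(x,y)\in\mathcal K,\qquad \lambda\in\mathcal K^*,\qquad\langle\lambda,s\rangle=0 .$$
Put $\bar s:=-g(\bar x,\bar y)$ and $\bar A:=\nabla_yg(\bar x,\bar y)$, and let $\Lambda$ be the set of multipliers of $\bar y$ in $P(\bar p)$.

We parametrize and smooth the complementarity relation in the Chen-Harker-Kanzow-Smale manner. For $z=(z',z'')\in\mathbb V\times\mathbb R^q$ and $\varepsilon\ge0$, let
$$\lambda_\varepsilon(z):=\Big(\tfrac12\big(\sqrt{z'^2+4\varepsilon\mathbf 1}+z'\big),\ z''\Big),\qquad s_\varepsilon(z):=\Big(\tfrac12\big(\sqrt{z'^2+4\varepsilon\mathbf 1}-z'\big),\ -\varepsilon z''\Big).$$
These maps are continuous in $(\varepsilon,z)$. In a frame of $z$, their eigenvalues $\lambda_i,s_i\ge0$ satisfy $\lambda_i-s_i=z_i$ and $\lambda_is_i=\varepsilon$. For $\varepsilon=0$ we obtain exactly the complementary pairs, with $z=\lambda-s$. The maps $\lambda_0$ and $s_0$ are Lipschitz and directionally differentiable [23].

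If $\varepsilon>0$, or if no eigenvalue of $z$ vanishes, both maps are smooth near $z$. Differentiating $(\lambda'+s')^2=z'^2+4\varepsilon\mathbf 1$ shows that their derivatives in a direction $\zeta$ satisfy
$$\dot\lambda_{ij}=\theta_{ij}\zeta_{ij},\qquad \dot s_{ij}=-(1-\theta_{ij})\zeta_{ij},\qquad \theta_{ij}:=\frac{\lambda_i+\lambda_j}{\lambda_i+\lambda_j+s_i+s_j}.\tag{2.1}$$
We call
$$\omega_{ij}:=\frac{\theta_{ij}}{1-\theta_{ij}}=\frac{\lambda_i+\lambda_j}{s_i+s_j}\in[0,\infty]$$
the *weights* at $z$. Finally, set
$$\Phi_\varepsilon(x,y,z):=\big(x,\ g(x,y)+s_\varepsilon(z),\ \nabla_yL(x,y,\lambda_\varepsilon(z))\big).$$
Then $y\in\Sigma(p)$ if and only if $\Phi_0(x,y,z)=p$ for some $z$.

*Robinson's constraint qualification* (RCQ) reads, in dual form,
$$\big[\nu\in\mathcal K^*,\ \langle\nu,\bar s\rangle=0,\ \bar A^*\nu=0\big]\Longrightarrow\nu=0 .\tag{2.2}$$
For inequality and equality constraints this is MFCQ. It has two standard consequences [24]. The distance from $\bar y$ to the feasible set of $P(p)$ tends to zero as $p\to\bar p$. For $p$ near $\bar p$, all local minimizers of $P(p)$ near $\bar y$ are stationary.

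**Lemma 2.1.** *Assume RCQ.*

(i) *The set $\mathcal M:=\{(\bar x,\bar y)\}\times(\Lambda-\bar s)$ is nonempty, compact and convex. If $0\le\varepsilon_k\to0$, $y_k\to\bar y$ and $\Phi_{\varepsilon_k}(x_k,y_k,z_k)\to\bar p$, then the distance from $(x_k,y_k,z_k)$ to $\mathcal M$ tends to zero.*

(ii) *There is $\rho_0\ge0$ such that $\langle v-v',y-y'\rangle\ge-\rho_0\|y-y'\|^2$ whenever $y\in\Sigma(x,u,v)$ and $y'\in\Sigma(x,u,v')$ are near $\bar y$ and both parameters are near $\bar p$.*

(iii) *Let $\bar y$ be a strict local minimizer, and fix a sufficiently small closed ball around it. For $p$ near $\bar p$, minimizers of $P(p)$ over the ball exist and are stationary. They tend to $\bar y$ as $p\to\bar p$.*

(iv) *If $\Sigma$ has a single-valued Lipschitz localization around $(\bar p,\bar y)$, then $\bar y$ is Lipschitz stable.*

*Proof.* (i) The set $\Lambda$ is nonempty, closed and convex. Let $\lambda^k:=\lambda_{\varepsilon_k}(z_k)$ and $s^k:=s_{\varepsilon_k}(z_k)$. Then $s^k\to\bar s$, and the inner product of the $\mathbb V$-components of $\lambda^k$ and $s^k$ equals $r\varepsilon_k$. If $\lambda^k$ were unbounded, a cluster point of $\lambda^k/\|\lambda^k\|$ would violate (2.2). Hence $z_k$ is bounded, and each of its cluster points solves $\Phi_0(\bar x,\bar y,z)=\bar p$. The same argument shows that $\Lambda$ is bounded.

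(ii) By (i), the multipliers $\lambda$ of $y$ and $\lambda'$ of $y'$ are bounded. Complementarity gives $\langle\lambda,g(x,y')-g(x,y)\rangle\le0$, and hence $\langle\nabla_yg(x,y)^*\lambda,y'-y\rangle\le C\|y'-y\|^2$. Add the same inequality with the two points interchanged, and use the Lipschitz continuity of $\nabla_yf$.

(iii) Take the ball so small that $\bar y$ is the only minimizer of $P(\bar p)$ over it. Since $P(p)$ has feasible points tending to $\bar y$, minimizers over the ball exist, and their only cluster point is $\bar y$. They are therefore interior to the ball, and thus stationary.

(iv) If $\bar y$ were not strict, other local minimizers of $P(\bar p)$ would accumulate at it. These would be stationary, which is excluded. Now apply (iii). $\square$

## 3. NECESSARY CONDITIONS FOR LIPSCHITZ STABILITY

Let $\lambda\in\Lambda$, and let $c$ be a common frame of $\lambda$ and $\bar s$. Any frame of $\lambda-\bar s$ will do. Define
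$$S^+:=\mathbb R^q\oplus\bigoplus_{\bar s_i+\bar s_j=0}\mathbb V_{ij}(c),\qquad S^-(\lambda):=\mathbb R^q\oplus\bigoplus_{\bar s_i+\bar s_j=0<\lambda_i+\lambda_j}\mathbb V_{ij}(c).$$
Let $Q_\lambda$ be the operator that vanishes on $S^+$ and multiplies every remaining $\mathbb V_{ij}(c)$ by $(\lambda_i+\lambda_j)/(\bar s_i+\bar s_j)$. These objects are determined by the multiplication operators of $\lambda$ and $\bar s$, so they do not depend on $c$. *Nondegeneracy* means that $\bar A^*$ is injective on $S^+$.

The *strong second order condition* (SSOC) holds if, for every $\lambda\in\Lambda$,
$$\langle d,\nabla^2_{yy}L(\bar x,\bar y,\lambda)d\rangle+\langle\bar Ad,Q_\lambda\bar Ad\rangle>0\quad\text{for all } d\ne0\text{ with }\bar Ad\perp S^-(\lambda).$$
For inequality constraints $Q_\lambda=0$, and this is the condition used in [1]. For matrices, $\langle M,Q_\lambda M\rangle=2\langle\lambda,M\bar s^\dagger M\rangle$, and it is the condition of [11] imposed on each multiplier separately.

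Let $a\in\mathbb R^r$ satisfy $a_i+a_j\neq0$ for all $i,j$. The corresponding *staircase subspace* is
$$S(c,a):=\mathbb R^q\oplus\bigoplus_{a_i+a_j>0}\mathbb V_{ij}(c).$$
In the matrix case with decreasing $a_i$, the admitted entries fill a staircase in the upper left corner. We call $a$ *adapted* to $(\lambda,c)$ if
$$\lambda_i>0\ \Longrightarrow\ a_i=\max_ja_j>0,\qquad\qquad \bar s_i>0\ \Longrightarrow\ a_i+a_j<0\ \text{ for all } j .$$

**Definition 3.1.** The *staircase constant rank condition* (SCRC) holds if the following is true for every $\lambda\in\Lambda$, every common frame $c$ of $\lambda$ and $\bar s$, and every $a$ adapted to $(\lambda,c)$. The rank of
$$P_{S(c',a)}\nabla_yg(x,y)$$
is the same for all $(x,y)$ near $(\bar x,\bar y)$ and all frames $c'$ near $c$.

Adapted staircase subspaces lie in $S^+$, so nondegeneracy implies SCRC. Recall that $\Sigma$ has the *Aubin property* around a point $(\bar p,\bar y)$ of its graph if there is $\ell$ such that $\operatorname{dist}(y,\Sigma(p'))\le\ell\|p-p'\|$ for all $p,p'$ near $\bar p$ and all $y\in\Sigma(p)$ near $\bar y$.

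**Theorem 3.2.** *Let $f$ and $g$ be $C^2$, and let $\bar y$ be a local minimizer of $P(\bar p)$. The following are equivalent.*

(a) *$\bar y$ is Lipschitz stable.*

(b) *There is a Lipschitz function $Y$ near $\bar p$ such that $Y(\bar p)=\bar y$ and $Y(p)$ is a local minimizer of $P(p)$.*

(c) *RCQ, SSOC and SCRC hold.*

(d) *$\bar y\in\Sigma(\bar p)$, and $\Sigma$ has the Aubin property around $(\bar p,\bar y)$.*

Clearly (a) implies (b) and (d). Full stability in the sense of [7] lies between (a) and (b), so it too is characterized by (c). We prove (b)$\Rightarrow$(c) now, and the two remaining implications in Section 4.

*Proof of* (b)$\Rightarrow$(c). Let $\ell$ be a Lipschitz constant of $Y$.

*Step 1: RCQ holds.* Let $\nu$ satisfy the premise of (2.2). Then
$$0\le\langle\nu,u-g(\bar x,Y(\bar x,u,0))\rangle=\langle\nu,u\rangle+o(\|u\|).$$
Taking $u=-t\nu$ with $t\downarrow0$ gives $\nu=0$.

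*Step 2: $Y$ is monotone in $v$.* Fix $(x,u)$, omit it from the notation, and put $\psi(v):=f(Y(v))-\langle v,Y(v)\rangle$. Local minimality of $Y(v_0)$ gives
$$\psi(v)+\langle v-v_0,Y(v)\rangle\ge\psi(v_0)\quad\text{for $v$ near $v_0$}.\tag{3.1}$$
If $Y$ is differentiable at $v_0$, it follows that $\nabla\psi(v_0)=-Y(v_0)$. This holds almost everywhere and $\psi$ is Lipschitz, so $\psi$ is $C^1$ with $\nabla\psi=-Y$. At a point $v_0$ of differentiability of $Y$, inequality (3.1) with $v=v_0+te$ then reads $\frac12t^2\langle\nabla Y(v_0)e,e\rangle+o(t^2)\ge0$. Thus the Jacobian of $Y$ is positive semidefinite almost everywhere, and $Y$ is monotone.

*Step 3: all nearby stationary points are given by $Y$.* Fix $\rho>\rho_0$ and a small $\eta>0$. Let $y\in\Sigma(x,u,v)$, and consider
$$\Theta(v'):=v'-v+\rho\,(Y(x,u,v')-y).$$
If $(x,u,v,y)$ is close enough to $(\bar p,\bar y)$, then $\|\Theta(0)\|<\eta$. By Step 2, $\langle\Theta(v'),v'\rangle>0$ for $\|v'\|=\eta$. Brouwer's theorem gives a zero $v'$ of $\Theta$ with $\|v'\|<\eta$. The point $y':=Y(x,u,v')$ is stationary, and $v-v'=-\rho(y-y')$. Lemma 2.1(ii) forces $y=y'$ and $v=v'$. Consequently,
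$$y=Y(\Phi_0(x,y,z))\quad\text{for all $(x,y,z)$ near $\mathcal M$}.\tag{3.2}$$

Take such a point, where $z$ has no zero eigenvalue, and a direction $(d,\zeta)$. With $A:=\nabla_yg(x,y)$ and $H:=\nabla_{yy}^2L(x,y,\lambda_0(z))$, put
$$\dot u:=Ad+\dot s,\qquad \dot v:=Hd+A^*\dot\lambda .$$
By (3.2), $y+td=Y(x,u+t\dot u,v+t\dot v)+o(t)$. Lipschitz continuity and Step 2 yield
$$\|d\|\le\ell(\|\dot u\|+\|\dot v\|),\qquad\langle d,\dot v\rangle\ge-\ell\|\dot u\|\|\dot v\|.\tag{3.3}$$

*Step 4: every adapted staircase occurs as a limit.* Fix $\bar\lambda\in\Lambda$, a common frame $c$ and an adapted vector $a$. Let
$$\alpha:=\{i\mid\bar\lambda_i>0\},\qquad\gamma:=\{i\mid a_i+a_j<0\text{ for all }j\},$$
and let $\beta$ consist of the remaining indices. The sets $\alpha$ and $\gamma$ are disjoint, and $\gamma$ contains every $i$ with $\bar s_i>0$. Choose $N>\max|a_i|$, and a small $\delta>0$ below the positive eigenvalues of $\bar s$.

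Given a frame $c'$ and $t>0$, let $z(t)$ have the same $\mathbb R^q$-component as $\bar\lambda$ and the following eigenvalues in the frame $c'$:
$$z_i=\bar\lambda_i\ \ (i\in\alpha),\qquad z_i=\operatorname{sign}(a_i)\,t^{N-|a_i|}\ \ (i\in\beta),\qquad z_i=-\max\{\bar s_i,\delta\}\ \ (i\in\gamma).$$
For $(x,y,c')$ near $(\bar x,\bar y,c)$ and small $t$, the estimates (3.3) hold at $(x,y,z(t))$.

We claim that, as $t\downarrow0$, the weight $\omega_{ij}$ tends to $\infty$ if $a_i+a_j>0$, and to a finite limit otherwise. There are three cases.

- If $i$ or $j$ lies in $\gamma$, then $a_i+a_j<0$ and the denominator of $\omega_{ij}$ is at least $\delta$.
- If $i\in\alpha$ and $j\in\alpha\cup\beta$, then $a_i+a_j>0$ because $a_i$ is maximal, and $\omega_{ij}\to\infty$.
- If $i,j\in\beta$, then $\omega_{ij}$ equals $\infty$, $0$ or $t^{-(a_i+a_j)}$, according as $a_i$ and $a_j$ are both positive, both negative or of opposite signs.

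Let $S:=S(c',a)$. Let $Q'$ vanish on $S$ and multiply the other spaces $\mathbb V_{ij}(c')$ by the limits of their weights. Put
$$B:=P_SA,\qquad \widetilde H:=\nabla^2_{yy}L\big(x,y,\lim_{t\downarrow0}\lambda_0(z(t))\big)+A^*Q'A .$$
Pass to the limit in (2.1) and (3.3) with $(d,\zeta)$ fixed. The limit of $\theta_{ij}$ is $1$ on $S$ and smaller than $1$ elsewhere. Given $d$ and $\xi\in S$, we may therefore choose $\zeta$ so that, in the limit, $\dot s=-P_{S^\perp}Ad$ and $\dot\lambda=\xi+Q'Ad$. Then
$$\dot u=Bd,\qquad\dot v=\widetilde Hd+B^*\xi .$$
Let $\Pi$ be the orthogonal projection onto $\ker B$, and choose $\xi$ so that $\dot v=\Pi\widetilde Hd$. We obtain
$$\|d\|\le\ell\big(\|Bd\|+\|\Pi\widetilde Hd\|\big)\ \text{ for all } d,\qquad\langle d,\widetilde Hd\rangle\ge0\ \text{ for } d\in\ker B .\tag{3.4}$$

*Step 5: SSOC and SCRC hold.* By (3.4), the operator $\Pi\widetilde H$ is injective and positive semidefinite on $\ker B$. Hence it is positive definite there. Take $(x,y,c')=(\bar x,\bar y,c)$, and let $a_i=2$ if $\bar\lambda_i>0$, $a_i=-3$ if $\bar s_i>0$, and $a_i=-1$ otherwise. Then $S=S^-(\bar\lambda)$ and $Q'=Q_{\bar\lambda}$. This proves SSOC.

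Return to general $a$ and $(x,y,c')$. For any $d$ there is $d_0\in\ker B$ with $\Pi\widetilde H(d-d_0)=0$. Applying (3.4) to $d-d_0$ gives
$$\operatorname{dist}(d,\ker B)\le\ell\|Bd\| .$$
So $B$ has no singular value in $(0,1/\ell)$. The singular values depend continuously on $(x,y,c')$, and therefore the rank of $B$ is locally constant. $\square$

For $\mathbb V=\mathbb R^r$ there are no rotations of frames, and the staircase subspaces are coordinate subspaces. Theorem 3.2 then takes the following form.

**Corollary 3.3.** *Let* (1.2) *have only inequality and equality constraints. Then $\bar y$ is Lipschitz stable if and only if MFCQ and SSOC hold together with the following condition. Let $I$ be any set of active inequalities that contains $\{i\mid\lambda_i>0\}$ for some $\lambda\in\Lambda$. Then the $y$-gradients of the inequalities in $I$ and of all the equalities form a family of constant rank near $(\bar x,\bar y)$.*

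The next example shows that, for other cones, faces are not enough.

**Example 3.4.** For a fixed $\vartheta\ge0$, consider
$$\min\ y_1+\vartheta y_2+y_1^2+y_2^2\ \text{ s.t. }\ \operatorname{diag}(y_1,y_2)\in\mathbb S^2_+ .$$
At $\bar y=0$, RCQ and SSOC hold and nondegeneracy fails. The multipliers are the positive semidefinite matrices with diagonal $(1,\vartheta)$.

On the spans of faces $\{0\}$, $\mathbb Re_1e_1^\top$ and $\mathbb S^2$, the ranks are $0$, $1$ and $2$ for every orthonormal basis. The only other staircase subspace is $\{M\mid\langle Me_2,e_2\rangle=0\}$. On it the rank is $1$ if $e_2$ lies on a coordinate axis, and $2$ otherwise. It is adapted to a multiplier exactly when $e_2$ spans the kernel of that multiplier.

Hence $\bar y$ is Lipschitz stable if and only if $\vartheta>0$. In that case the multiplier is not unique. The unstable case $\vartheta=0$ is an example of Bonnans and Shapiro [24, Example 4.54].

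## 4. SUFFICIENCY VIA SMOOTHING

Let $\varepsilon>0$. At a point $(x,y,z)$, let $Q$ multiply $\mathbb V_{ij}$ by the weight $\omega_{ij}$ and $\mathbb R^q$ by $1/\varepsilon$. Since $\lambda_is_i=\varepsilon$, we have
$$\omega_{ij}=\lambda_i\lambda_j/\varepsilon .\tag{4.1}$$
By (2.1), the map $\zeta\mapsto\dot s$ is invertible and $\dot\lambda=-Q\dot s$. Put
$$A:=\nabla_yg(x,y),\qquad H:=\nabla_{yy}^2L(x,y,\lambda_\varepsilon(z)),\qquad T:=H+A^*QA .$$
The operator $Q$ is in general unbounded as $\varepsilon\downarrow0$, and the role of SCRC is to keep $T^{-1}A^*Q$ bounded nevertheless. The estimate is related to Stewart's bound for scaled projections [20], and the grouping of weights to layered least squares [21]. Here, however, both the matrix and the eigenspaces of the weights vary.

**Lemma 4.1.** *Assume RCQ, SSOC and SCRC. There are $\ell>0$ and an open neighborhood $\mathcal O$ of $\mathcal M$ such that, on $\mathcal O$ and for all small $\varepsilon>0$,*
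$$T\succeq\ell^{-1}I\qquad\text{and}\qquad\|T^{-1}A^*Q\|\le\ell .$$

*Proof.* As $\mathcal M$ is compact, it suffices to consider a sequence with $\varepsilon\downarrow0$ and $(x,y,z)\to(\bar x,\bar y,\bar\lambda-\bar s)$, where $\bar\lambda\in\Lambda$, and to prove the bounds along a subsequence. We omit the sequence index.

We may assume that the eigenvalues of $z$ converge and that its frames $c'$ converge to a frame $c$. Then $c$ is a common frame of $\bar\lambda$ and $\bar s$. We may also assume that the ratio of any two of the numbers $1$, $1/\varepsilon$ and $\omega_{ij}$ converges in $[0,\infty]$. The weights of the summands of $S^-(\bar\lambda)$ tend to infinity. The weights with $\bar s_i+\bar s_j>0$ tend to those of $Q_{\bar\lambda}$.

Suppose that $\limsup\langle Td,d\rangle\le0$ along a subsequence of unit vectors $d\to\bar d$. Then $\langle QAd,Ad\rangle$ is bounded, so $\bar A\bar d\perp S^-(\bar\lambda)$. Moreover, $\liminf\langle QAd,Ad\rangle\ge\langle Q_{\bar\lambda}\bar A\bar d,\bar A\bar d\rangle$. This contradicts SSOC. Hence eventually
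$$T\succeq\delta I\quad\text{for some }\delta>0.\tag{4.2}$$

By (4.1), all weights are $O(1/\varepsilon)$. Thus there are sequences
$$\kappa_1=1/\varepsilon,\ \kappa_2,\ \dots,\ \kappa_J,\ \kappa_{J+1}=1,\qquad \kappa_{h+1}/\kappa_h\to0,$$
such that each weight is either bounded or of the exact order of some $\kappa_h$ with $h\le J$. Let $S_h$ be the sum of $\mathbb R^q$ and of the spaces $\mathbb V_{ij}(c')$ whose weights have one of the orders $\kappa_1,\dots,\kappa_h$.

We claim that $S_h=S(c',a)$ for a fixed $a$ adapted to $(\bar\lambda,c)$. Put
$$\tau:=\sqrt{\kappa_h\kappa_{h+1}},\qquad a_i:=\log\lambda_i-\tfrac12\log(\varepsilon\tau).$$
Then $a_i+a_j=\log(\omega_{ij}/\tau)$. This tends to $+\infty$ for the pairs occurring in $S_h$ and to $-\infty$ for all others. The latter include all pairs with $\bar s_i>0$. If $\bar\lambda_i>0$, then $a_i\to+\infty$ and $\max_ja_j-a_i$ is bounded. Raising these $a_i$ to $\max_ja_j$ therefore changes no sign of $a_i+a_j$ far out in the sequence. Any one of the resulting vectors proves the claim.

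Let $\Pi_h$ be the orthogonal projection onto $A^*S_h$. By SCRC, the nonzero singular values of $P_{S_h}A$ stay away from zero. Hence $A^*P_{S_h}A\succeq\delta_1\Pi_h$ for some $\delta_1>0$. Define
$$G:=I+\sum_{h=1}^J\kappa_h\Pi_h .$$
Since $H$ is bounded, (4.2) gives $T\succeq\delta_2(I+A^*QA)$. Also $Q\succeq\delta_3\kappa_hP_{S_h}$ for each $h$. Consequently $T\succeq\delta_4G$, where all the constants are positive, and so
$$\det(G^{-1}T)\ge\delta_4^m .\tag{4.3}$$

The ranges of the $\Pi_h$ are nested. These projections therefore commute with $G$, and $\|G^{-1}\Pi_h\|\le1/\kappa_h$. Write $Q=Q_0+Q_1+\dots+Q_J$, where $Q_0$ contains the bounded weights and $Q_h$ those of order $\kappa_h$. For $h\ge1$ we have $A^*Q_h=\Pi_hA^*Q_h$, and this operator has norm $O(\kappa_h)$. It follows that $G^{-1}A^*Q$ is bounded, and then so is $G^{-1}T$. By (4.3) and Cramer's rule, $(G^{-1}T)^{-1}$ is bounded too. Therefore
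$$T^{-1}A^*Q=(G^{-1}T)^{-1}\,G^{-1}A^*Q$$
is bounded. $\square$

The next result contains the implication (c)$\Rightarrow$(a).

**Proposition 4.2.** *Under RCQ, SSOC and SCRC, the point $\bar y$ is Lipschitz stable. Moreover, for each fixed $(x,u)$ near $(\bar x,0)$, a multiplier of $Y(x,u,v)$ can be chosen as a Lipschitz function of $v$.*

*Proof.* If the derivative of $\Phi_\varepsilon$ maps $(\dot x,\dot y,\zeta)$ to $(\dot x,\dot u,\dot v)$, then
$$T\dot y=\dot v-\nabla^2_{yx}L\,\dot x+A^*Q(\dot u-\nabla_xg\,\dot x).\tag{4.4}$$
Take $\mathcal O$ bounded. By Lemma 4.1, $\Phi_\varepsilon$ is a local diffeomorphism on $\mathcal O$. After enlarging $\ell\ge1$, we also have $\|\dot y\|\le\ell\|(\dot x,\dot u,\dot v)\|$, uniformly in small $\varepsilon$.

Let $\mathcal C\subset\mathcal O$ be a compact neighborhood of $\mathcal M$. By Lemma 2.1(i), there is $\eta>0$ such that
$$\varepsilon\le\eta,\quad\|y-\bar y\|\le\eta,\quad\|\Phi_\varepsilon(x,y,z)-\bar p\|\le\eta\quad\Longrightarrow\quad(x,y,z)\in\mathcal C.\tag{4.5}$$
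Fix $w_0\in\mathcal M$ and put $\delta:=\eta/(3\ell)$. For small $\varepsilon$, the point $p_\varepsilon:=\Phi_\varepsilon(w_0)$ satisfies $\|p_\varepsilon-\bar p\|<\delta$.

Consider a segment of length less than $2\delta$ issuing from $p_\varepsilon$, and lift it through $\Phi_\varepsilon$ starting at $w_0$. As long as the lift exists in $\mathcal O$, it satisfies $\|y-\bar y\|\le2\ell\delta$. By (4.5) it stays in $\mathcal C$, so it extends over the whole segment. Lifts under a local diffeomorphism are unique and depend continuously on the path. Their endpoints thus define a $C^1$ right inverse $\sigma_\varepsilon$ of $\Phi_\varepsilon$, with values in $\mathcal C$, on the open ball $\mathcal U$ of radius $\delta$ around $\bar p$. Its $y$-component $Y_\varepsilon$ is $\ell$-Lipschitz.

Choose an open convex neighborhood $\mathcal O'\subset\mathcal C$ of $\mathcal M$ such that $\Phi_\varepsilon(\mathcal O')\subset\mathcal U$ for all small $\varepsilon\ge0$. The set of points of $\mathcal O'$ fixed by $\sigma_\varepsilon\circ\Phi_\varepsilon$ contains $w_0$ and is closed in $\mathcal O'$. It is also open, because $\Phi_\varepsilon$ is locally injective. Hence
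$$Y_\varepsilon(\Phi_\varepsilon(x,y,z))=y\quad\text{on }\mathcal O'.\tag{4.6}$$

Along some sequence $\varepsilon\downarrow0$, the functions $Y_\varepsilon$ converge uniformly to an $\ell$-Lipschitz function $Y$. Compactness of $\mathcal C$ gives $Y(p)\in\Sigma(p)$, and (4.6) gives $Y(\Phi_0(x,y,z))=y$ on $\mathcal O'$. By Lemma 2.1(i), every $y\in\Sigma(p)$ with $(p,y)$ near $(\bar p,\bar y)$ comes from a point of $\mathcal O'$. It therefore equals $Y(p)$. Lemma 2.1(iv) now shows that $\bar y$ is Lipschitz stable.

Finally, for $\dot x=0$ and $\dot u=0$ we have $\dot\lambda=QAT^{-1}\dot v$. The operator $QAT^{-1}$ is the adjoint of $T^{-1}A^*Q$. The smoothed multipliers along $\sigma_\varepsilon$ are thus uniformly Lipschitz in $v$. For fixed $(x,u)$, a further subsequence converges to the required selection. $\square$

For the last implication we use degree theory, as Ma and Sun [13] do in the reducible setting. We need three known facts about a continuous map $\Gamma$ from an open ball of $\mathbb R^m$ into $\mathbb R^m$.

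1. If $\Gamma$ is Lipschitz, directionally differentiable and metrically regular around every point, then its fibres are discrete [25].
2. If $\Gamma$ is open and has discrete fibres, then its local indices are nonzero and all have the same sign [26].
3. If $\Gamma$ is the gradient of a $C^1$ function, then an isolated zero that is a local minimizer has index $1$ [27].

*Proof of* (d)$\Rightarrow$(a) *in Theorem 3.2.* We may take $\bar y=0$. The Aubin property provides feasible points of $P(\bar x,u,0)$ of norm $O(\|u\|)$. So RCQ follows as in Step 1 of Section 3. Choose $\rho\ge\rho_0+1$ larger than $\|\nabla^2_{yy}L\|$ at all nearby stationary points and their multipliers. Let $P^\rho$ arise from $P$ by adding $\frac\rho2\|y\|^2$ to the objective. Then $y$ is stationary for $P^\rho(x,u,w)$ if and only if $y\in\Sigma(x,u,w-\rho y)$. Everything below takes place near $(\bar p,0)$.

By Lemma 2.1(iii), $P^\rho(x,u,w)$ has a local minimizer $Y^\rho(x,u,w)$, which tends to $0$ as $(x,u,w)\to\bar p$. By Lemma 2.1(ii), it is the only stationary point near $0$, and it is $1$-Lipschitz in $w$.

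Let $y:=Y^\rho(x,u,w)$ and $v:=w-\rho y$. The Aubin property gives $y'\in\Sigma(x',u',v)$ with $\|y'-y\|\le\ell\|(x',u')-(x,u)\|$. Since $y'=Y^\rho(x',u',v+\rho y')$, we get
$$\|Y^\rho(x',u',w)-y\|\le(1+\rho)\|y'-y\| .$$
Thus $P^\rho$ satisfies (b), hence (c), and Proposition 4.2 applies to it.

Next we show that $Y^\rho$ is directionally differentiable in $w$. Fix $(x,u)$. Proposition 4.2 provides a Lipschitz function $z(w)$ that solves the KKT system together with $Y^\rho(w)$. Every cluster point $(d,\zeta)$ of the difference quotients of $(Y^\rho,z)$ in a direction $e$ satisfies
$$(H+\rho I)d+A^*\lambda_0'(z;\zeta)=e,\qquad Ad+s_0'(z;\zeta)=0,$$
where $H$ and $A$ are evaluated at the base point. The inequality $\langle\lambda_0(z_1)-\lambda_0(z_2),s_0(z_1)-s_0(z_2)\rangle\le0$ passes to directional derivatives. Two cluster points therefore satisfy $\langle(H+\rho I)(d_1-d_2),d_1-d_2\rangle\le0$. By the choice of $\rho$, $d_1=d_2$.

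Now consider $\Gamma_{x,u}(w):=w-\rho Y^\rho(x,u,w)$. Through $w=v+\rho y$, the solutions of $\Gamma_{x,u}(w)=v$ correspond to the points $y\in\Sigma(x,u,v)$. The Aubin property thus makes $\Gamma_{x,u}$ metrically regular, and in particular open. By Fact 1 its fibres are discrete. By Danskin's theorem, $\Gamma_{\bar x,0}$ is the gradient of
$$w\mapsto\min_y\big\{\rho f(\bar x,y)+\tfrac12\|w-\rho y\|^2\big\},$$
where $y$ ranges over the feasible points in a small closed ball around $0$. This function has a local minimum at $w=0$. By Fact 3, the index of $\Gamma_{\bar x,0}$ at $0$ is $1$.

It follows that, on a small fixed ball, $\Gamma_{x,u}$ has degree $1$ over $v$ for all $(x,u,v)$ near $\bar p$. By Fact 2, $v$ has exactly one preimage in that ball. So $\Sigma$ is locally single-valued, and the Aubin property makes this localization Lipschitz. Lemma 2.1(iv) completes the proof. $\square$

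## 5. CONSTANT RANK FOR A SEMIDEFINITE CONSTRAINT

In this section $\mathbb V=\mathbb S^r$ and $q=0$. Frames can now be rotated continuously, and this severely restricts the ways in which SCRC can hold.

Order the index pairs of a symmetric $b\times b$ matrix as
$$(1,1),(1,2),\dots,(1,b),(2,2),\dots,(b,b).$$
Call a subspace $R\subseteq\mathbb S^b$ *uniform* if, for each initial segment $\mathcal I$ of this list, the rank of
$$R\ni M\mapsto\big(\langle Me_i,e_j\rangle\big)_{(i,j)\in\mathcal I}$$
does not depend on the orthonormal basis $(e_i)$. We shall use a theorem of Hopf [28]: if a symmetric bilinear map $\mathbb R^b\times\mathbb R^b\to\mathbb R^b$ is nonzero on every pair of nonzero vectors, then $b\le2$.

**Lemma 5.1.** *If $R$ is uniform, then one of the spaces $R$ and $R^\perp$ is either $\{0\}$ or spanned by a definite matrix.*

*Proof.* We use induction on $b$, the case $b=1$ being trivial. Assume that $R$ and $R^\perp$ are both nonzero. The segment $\{(1,1)\}$ has rank one in some basis, and hence in every basis. So for each $e\neq0$, some $M\in R$ has $\langle Me,e\rangle\ne0$. If $\dim R=1$, its generator is therefore definite.

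Suppose that $R^\perp$ is spanned by one matrix $N$. For the segment omitting only $(b,b)$, the kernel is $R\cap\mathbb Re_be_b^\top$. It is nonzero exactly when $\langle Ne_b,e_b\rangle=0$. This fails in some basis, and hence in every basis. So $N$ is definite.

It remains to exclude the case where both $R$ and $R^\perp$ have dimension at least two. Then $R$ contains a nonzero matrix $M$ of trace zero. As $M$ is indefinite, there is a unit vector $e_1$ with $\langle Me_1,e_1\rangle=0$ and $Me_1\ne0$. With $e_2$ parallel to $Me_1$, the segment $\{(1,1),(1,2)\}$ has rank two. It has rank two in every basis, and so
$$\text{for all }e,e'\ne0\text{ there is }M\in R\text{ with }\langle Me,e'\rangle\ne0.\tag{5.1}$$

In particular, $M\mapsto Me$ maps $R$ onto $\mathbb R^b$. Regard $R_e:=\{M\in R\mid Me=0\}$ as a space of symmetric operators on $e^\perp$. It has dimension $\dim R-b$, and thus the same codimension as $R$. Hence $b\ge3$. The segments containing the whole first row show that $R_e$ is uniform. By induction, either $R_e=\{0\}$ for all $e$, or for all $e$ the space $R_e$ is spanned by an operator that is definite on $e^\perp$.

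In the first case $\dim R=b$. By (5.1), the map sending $(e,e')$ to the functional $M\mapsto\langle Me,e'\rangle$ on $R$ contradicts Hopf's theorem.

In the second case, every nonzero singular matrix in $R$ is semidefinite of rank $b-1$. Take a positive semidefinite one, with kernel $\mathbb Re$. Adding a small positive multiple of some $M\in R$ with $\langle Me,e\rangle>0$ gives a positive definite $M_0\in R$. Let $M_1\in R$ be independent of $M_0$, and let $\mu_1\le\dots\le\mu_b$ be the eigenvalues of $M_0^{-1/2}M_1M_0^{-1/2}$. Then $M_1-\mu_2M_0$ is nonzero and singular. Since $b\ge3$, it is either indefinite or of rank at most $b-2$. This is a contradiction. $\square$

For a subspace $W\subseteq\mathbb R^r$, let $M|_W$ denote the restriction of the quadratic form $M$ to $W$.

**Proposition 5.2.** *Let $\bar y$ be Lipschitz stable, let $\lambda\in\Lambda$, and suppose that $W:=\ker\lambda\cap\ker\bar s\neq\{0\}$. Then the space*
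$$R(\lambda):=\{(\bar Ad)|_W\mid\bar Ad\perp S^-(\lambda)\},$$
*or its orthogonal complement among the forms on $W$, is either $\{0\}$ or spanned by a definite form.*

*Proof.* Fix eigenvectors for the positive eigenvalues of $\lambda$ and $\bar s$, and complete them by any orthonormal basis of $W$. Consider the segment ending at $(k,j)$. Put $a_i=4$ where $\lambda_i>0$ and $a_i=-5$ where $\bar s_i>0$. To the $i$-th basis vector of $W$, assign $4$ if $i<k$, $2$ if $i=k$, $-1$ if $k<i\le j$, and $-3$ if $i>j$.

This vector $a$ is adapted. The rank of $P_{S(c,a)}\bar A$ equals the rank of $P_{S^-(\lambda)}\bar A$ plus the rank of the segment on $R(\lambda)$. By SCRC, the latter is a locally constant function of the basis of $W$. It is also unchanged when a basis vector changes sign. Since the rotation group is connected, it is constant. Thus $R(\lambda)$ is uniform, and Lemma 5.1 applies. $\square$

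CRCQ is a condition on the constraints alone, and it works for all objectives. We can now identify every semidefinite constraint with this property.

**Theorem 5.3.** *Let $\mathbb V=\mathbb S^r$ and $q=0$, and assume RCQ at the feasible point $(\bar x,\bar y)$. The following are equivalent.*

(i) *$\bar y$ is Lipschitz stable for every $C^2$ objective for which it is a local minimizer satisfying SSOC.*

(ii) *$\bar y$ is Lipschitz stable for the objective $\frac12\|y-\bar y\|^2$.*

(iii) *Nondegeneracy holds, or $\nabla_yg$ has rank one on a neighborhood of $(\bar x,\bar y)$.*

*Proof.* For the objective in (ii), RCQ gives $\Lambda=\{0\}$, and SSOC holds. So (i) implies (ii).

Assume (ii), and suppose that nondegeneracy fails. Then $W=\ker\bar s\neq\{0\}$ and $R(0)^\perp\ne\{0\}$. By RCQ, $R(0)^\perp$ contains no nonzero semidefinite form. Proposition 5.2 leaves only one possibility: $\dim W\ge2$, and $R(0)$ is spanned by a definite form $(\bar Ad_0)|_W$.

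Apply SCRC to the staircase subspace $S^+$. For $(x,y)$ near $(\bar x,\bar y)$ and subspaces $W'$ near $W$, the restrictions to $W'$ of the matrices $\nabla_yg(x,y)d$ form a line. This line is spanned by the restriction of $M_0:=\nabla_yg(x,y)d_0$, which is definite. For $M:=\nabla_yg(x,y)d$, the ratio $\langle Me,e\rangle/\langle M_0e,e\rangle$ is therefore constant on each $W'\setminus\{0\}$.

Fix independent vectors $e_0,e_1\in W$. Every $e$ near $e_1$ lies together with $e_0$ in some such $W'$. So the ratio is constant on an open subset of $\mathbb R^r$, and $M$ is a multiple of $M_0$. This proves (iii).

Finally, assume (iii). By Theorem 3.2 it suffices to verify SCRC, and only the rank one case needs an argument. Let $M_0$ span the range of $\bar A$. Applying (2.2) to $\nu=ee^\top$ gives $\langle M_0e,e\rangle\ne0$ for all nonzero $e\in\ker\bar s$. Every nonzero adapted staircase subspace contains such a matrix $ee^\top$, namely $c_i$ for an index with maximal $a_i$. The rank in Definition 3.1 is thus at least one near the reference point, and it is at most one by assumption. $\square$

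## 6. OPTIMALITY CONDITIONS UNDER LIPSCHITZ STABILITY

Lemma 4.1 also bounds the adjoint variables of problem (1.1). This gives a conic counterpart of the conditions under strong stability in [1, Theorem 5.3]. It involves second derivatives, but it needs no qualification condition on the optimal value constraint. We denote the basic (Mordukhovich) normal cone to $X$ by $N_X$.

**Theorem 6.1.** *Let $F$ be $C^1$ and let $(\bar x,\bar y)$ be a local optimal solution of* (1.1). *Assume RCQ, SSOC and SCRC. Assume also that $Y(x,0,0)\in\Psi(x)$ for $x$ near $\bar x$, as is the case when* (1.2) *is convex in $y$. Then there are $\lambda\in\Lambda$, $d\in\mathbb R^m$ and $\xi\in\mathbb E$ such that, with all derivatives taken at $(\bar x,\bar y,\lambda)$,*
$$0\in\nabla_xF+\nabla^2_{xy}L\,d+\nabla_xg^*\xi+N_X(\bar x),$$
$$0=\nabla_yF+\nabla^2_{yy}L\,d+\bar A^*\xi,$$
$$\bar Ad\perp S^-(\lambda),\qquad\xi-Q_\lambda\bar Ad\in S^+,\qquad\langle\xi-Q_\lambda\bar Ad,\bar Ad\rangle\ge0 .$$

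*Proof.* The point $\bar x$ minimizes $F(x,Y(x,0,0))$ over the intersection of $X$ with a small closed ball. Take $Y_\varepsilon\to Y$ from the proof of Proposition 4.2. Let $x_\varepsilon$ minimize $F(x,Y_\varepsilon(x,0,0))+\|x-\bar x\|^2$ over the same set. Then $x_\varepsilon\to\bar x$.

At the point $\sigma_\varepsilon(x_\varepsilon,0,0)$, put $d_\varepsilon:=-T^{-1}\nabla_yF$ and $\xi_\varepsilon:=QAd_\varepsilon$. Both are bounded by Lemma 4.1. By their definition, $\nabla_yF+Hd_\varepsilon+A^*\xi_\varepsilon=0$. By (4.4), the optimality of $x_\varepsilon$ gives
$$0\in\nabla_xF+\nabla^2_{xy}L\,d_\varepsilon+\nabla_xg^*\xi_\varepsilon+2(x_\varepsilon-\bar x)+N_X(x_\varepsilon).$$
Using Lemma 2.1(i), pass to a subsequence along which $d_\varepsilon$, $\xi_\varepsilon$, the multipliers and their frames converge. This yields the first two relations.

For the last three, consider $\xi_\varepsilon=QAd_\varepsilon$ componentwise. Where the weight tends to infinity, the component of $\bar Ad$ vanishes. Where $\bar s_i+\bar s_j>0$, the weight tends to that of $Q_\lambda$, so $\xi-Q_\lambda\bar Ad=P_{S^+}\xi$. Finally, corresponding components of $\xi_\varepsilon$ and $Ad_\varepsilon$ have a nonnegative inner product, and this persists in the limit. $\square$

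## 7. CONCLUSION

For $C^2$ programs over symmetric cones, Lipschitz stability of a local minimizer under the parameter and the canonical perturbations is equivalent to RCQ, SSOC and SCRC. In this sense a constant rank assumption is indeed essential, as suggested in [1]. For inequality constraints, it is needed exactly on the active index sets that carry a multiplier. For a single real semidefinite constraint, a condition that works for all objectives reduces to nondegeneracy, apart from the rank one case.

Our necessity proof uses all tilt and right-hand side perturbations. For a parametrization prescribed by the leader, the three conditions remain sufficient, but we do not claim that they are necessary. We also leave open the analogue of Lemma 5.1 for several coupled semidefinite blocks.
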